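\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for a penalty decomposition derivative-free method over a convex feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the penalty decomposition method of Cecere, Lapucci, Pucci and Sciandrone for minimizing a finite sum of smooth black-box functions over a closed convex set. We give a short, self-contained proof that the method is well defined and that its limit points exist and are stationary. The outer scheme is analyzed through the translation invariance of the penalty term. The inner scheme is analyzed through one telescoping sum and one observation: every line search, successful or not, brackets a critical point of a regularized function of one variable. The algorithm is unchanged, and the Lipschitz continuity of the gradients, assumed in the original analysis of the inner scheme, is not needed for convergence.
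\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 90C26

\section{Introduction}\label{sec1}

This note concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}\; f(x)=\sum_{j=1}^m f_j(x),
\end{equation}
where $X\subseteq\R^n$ is nonempty, closed and convex, and each $f_j:\R^n\to\R$ is continuously differentiable but is accessible only through its values.

Penalty decomposition methods duplicate the variables and penalize the disagreement between the copies with a growing weight. They have been studied for sparse problems by Lu and Zhang \cite{LZ} and for geometric constraints by Kanzow and Lapucci \cite{KL}, and a derivative-free version for cardinality constraints appears in \cite{LLS21}. Sequential penalties were combined with derivative-free line searches, for continuously differentiable data, by Liuzzi, Lucidi and Sciandrone \cite{LLS10}.

For problem \eqref{prob}, Cecere, Lapucci, Pucci and Sciandrone \cite{CLPS} give each term its own copy of $x$ and update the copies by coordinate line searches in the style of \cite{LS}. Their main convergence result \cite[Prop.~2.4]{CLPS} states that approximate solutions of the penalty subproblems have limit points, all of which are feasible and stationary. No relation between the tolerances and the penalty parameters is required. Assuming Lipschitz continuous gradients, they then show that the derivative-free inner solver produces such approximate solutions in finitely many iterations \cite[Sec.~3]{CLPS}. Theirs is the only analysis of this method that we know of.

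We prove both parts, for any $m$, from three observations.
\begin{enumerate}[(i)]
\item The penalty term does not change when $x$ and all its copies are translated together, so it cancels from the sum of the partial gradients. Together with the termwise bounds given by the value of the penalty function, this proves the main result with no preliminary statements and no multiplier sequences.
\item A line search cannot stop inside an interval, centered at the origin and containing its trial steps, on which $t\mapsto g(w+te_i)+\gamma t^2$ is strictly monotone. Here $g$ is the function being decreased and $\gamma$ is the sufficient decrease parameter. This yields one equation that replaces the four one-sided mean value estimates of \cite[Prop.~3.1]{CLPS}.
\item The squared tentative stepsizes satisfy a contraction up to a telescoping error, and the stationarity residual in $x$ is exactly zero after the first inner iteration. These facts replace the subsequence analysis of \cite[Prop.~3.2]{CLPS} and the argument by compactness and Armijo line searches of \cite[Prop.~3.3]{CLPS}.
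\end{enumerate}

The tools have a history. Deducing feasibility from a bound on the penalty function is standard \cite{Ber,LZ}, and adding up the block optimality conditions is familiar from consensus optimization \cite{Boyd}. Bracketing is a classical device of one-dimensional minimization \cite{Ber}. Summability of the squared stepsizes is known for direct search with sufficient decrease \cite{GRVZ}. Brilli, Kimiaei, Liuzzi and Lucidi \cite{BKLL} obtain it for a related line-search method through a merit function, and they bound the gradient by the stepsizes through a case analysis like that of \cite{CLPS}. Our contribution is the use of (ii) in place of that case analysis, and the resulting short proof for the whole method.

Section~\ref{sec2} recalls the sequential penalty scheme, whose convergence is proved in Section~\ref{sec21}. Section~\ref{sec3} recalls the inner solver, which is analyzed in Section~\ref{sec31} and joined to the outer scheme in Section~\ref{sec32}. Section~\ref{sec4} treats partially separable functions, and Section~\ref{sec5} concludes.

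\subsubsection*{Notation}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $e_i$ is the $i$-th coordinate vector. With $\Pi_X$ the Euclidean projection onto $X$, we write
\[
R(x,v)=\|x-\Pi_X[x-v]\|.
\]
Stationarity of $x\in X$ for \eqref{prob} means $R(x,\nabla f(x))=0$. Beyond calculus, we use only two textbook facts \cite[Ch.~2]{Ber}: the map $\Pi_X$ is continuous, hence so is $R$; and if $x$ minimizes a continuously differentiable function $q$ over $X$, then $R(x,\nabla q(x))=0$.

\section{The penalty decomposition approach}\label{sec2}

Collect the copies of $x$ in $y=(y_1,\dots,y_m)\in\R^N$, where $N=mn$. For $\tau>0$ define
\[
F(y)=\sum_{j=1}^m f_j(y_j),\qquad
P_\tau(x,y)=F(y)+\frac{\tau}{2}\sum_{j=1}^m\|x-y_j\|^2 .
\]
The outer scheme of \cite{CLPS}, written there for $m=2$, is Algorithm~\ref{alg1}.

\begin{algorithm}[h]
\caption{\texttt{Sequential penalty scheme} \cite{CLPS}}\label{alg1}
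\DontPrintSemicolon
\KwIn{$(x^0,y^0)\in\R^n\times\R^N$, positive sequences $\{\tau_k\}$ and $\{\xi_k\}$, constants $c_1,\dots,c_m>0$}
\For{$k=1,2,\dots$}{
Choose $(x^k,y^k)\in X\times\R^N$ with
\begin{gather*}
P_{\tau_k}(x^k,y^k)\le P_{\tau_0}(x^0,y^0),\\
\|\nabla_{y_j}P_{\tau_k}(x^k,y^k)\|\le c_j\xi_k\quad(j=1,\dots,m),\\
R\big(x^k,\nabla_xP_{\tau_k}(x^k,y^k)\big)\le\xi_k .
\end{gather*}
}
\end{algorithm}

\subsection{Convergence analysis}\label{sec21}

The following assumption, taken from \cite{CLPS}, is in force in Sections~\ref{sec2} and~\ref{sec3}.

\begin{assumption}\label{ass}
Each $f_j$ is coercive, that is, $f_j(v)\to+\infty$ as $\|v\|\to\infty$.
\end{assumption}

Each $f_j$ is then bounded below. Adding a constant to $f_j$ affects no gradient and no test in any of the algorithms, so from now on we take
\[
f_j\ge0\qquad(j=1,\dots,m).
\]
The next statement contains \cite[Prop.~2.4]{CLPS}.

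\begin{theorem}\label{thm:outer}
Let $0<\tau_k\to\infty$, and let $(x^k,y^k)\in X\times\R^N$ satisfy, for some constant $C$,
\begin{equation}\label{hyp}
P_{\tau_k}(x^k,y^k)\le C,\qquad
\nabla_yP_{\tau_k}(x^k,y^k)\to0,\qquad
R\big(x^k,\nabla_xP_{\tau_k}(x^k,y^k)\big)\to0,
\end{equation}
as the iterates of Algorithm~\ref{alg1} do whenever $\xi_k\to0$. Then $\{(x^k,y^k)\}$ is bounded, so it has limit points. At each limit point $(x^*,y^*)$ we have $y_1^*=\dots=y_m^*=x^*\in X$, and $x^*$ is stationary for \eqref{prob}.
\end{theorem}

\begin{proof}
All the terms of $P_{\tau_k}(x^k,y^k)$ are nonnegative, so each is at most $C$:
\begin{equation}\label{terms}
f_j(y_j^k)\le C,\qquad \|x^k-y_j^k\|^2\le 2C/\tau_k\to0 .
\end{equation}
By coercivity the sequence is bounded, and $y_j^*=x^*\in X$ at every limit point.

The penalty term of $P_\tau(x+h,y_1+h,\dots,y_m+h)$ does not depend on $h$. Differentiating at $h=0$ gives
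\begin{equation}\label{identity}
\nabla_xP_\tau(x,y)+\sum_{j=1}^m\nabla_{y_j}P_\tau(x,y)=\sum_{j=1}^m\nabla f_j(y_j).
\end{equation}
Hence $\nabla_xP_{\tau_k}(x^k,y^k)\to\nabla f(x^*)$ along any subsequence converging to $(x^*,y^*)$. The last condition in \eqref{hyp} and the continuity of $R$ give $R(x^*,\nabla f(x^*))=0$.
\end{proof}

\begin{remark}
In \cite{CLPS}, boundedness is reached in three steps: $P_\tau$ is coercive, its level sets are compact, and the iterates lie in a level set of $P_{\tau_0}$ when $\tau_k\ge\tau_0$. Feasibility and stationarity are then derived from the convergence of the multipliers $\tau_k(x^k-y_j^k)$ along subsequences. Here \eqref{terms} gives boundedness and feasibility at once, and \eqref{identity} makes the multipliers unnecessary. The final passage to the limit in $R$ is the same in both proofs.
\end{remark}

\section{The derivative-free alternate minimization of the subproblems}\label{sec3}

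The inner solver of \cite{CLPS}, Algorithm~\ref{alg2}, alternates coordinate line searches in $y$ with exact minimization in $x$. The latter amounts to projecting the mean of the copies onto $X$. For fixed $x$, the function $P_\tau$ is a sum of functions of the separate blocks $y_j$. Searching the blocks independently, as in \cite{CLPS}, therefore gives the same result as one sweep through the $N$ coordinates of $y$, and we use this shorter description. Inner iterates carry a bar.

\begin{algorithm}[h]
\caption{\texttt{Alternate minimization} \cite{CLPS}}\label{alg2}
\DontPrintSemicolon
\KwIn{$(\bar x^0,\bar y^0)\in X\times\R^N$, $\tau>0$}
$a^0=(1,\dots,1)\in\R^N$\;
\For{$\ell=0,1,\dots$}{
$(\bar y^{\ell+1},a^{\ell+1})=\texttt{DF-Search}\big(P_\tau(\bar x^\ell,\cdot),\bar y^\ell,a^\ell\big)$\;
\lIf{the stopping condition holds}{\Return $(\bar x^\ell,\bar y^\ell)$}
$\bar x^{\ell+1}=\arg\min_{x\in X}P_\tau(x,\bar y^{\ell+1})$\;
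}
\end{algorithm}

The sweep is Algorithm~\ref{alg3}, with fixed parameters $\theta\in(0,1)$ and $\gamma>0$. When a function $g$ is searched from a point $w$ along $e_i$, put
\[
\varphi_i(t)=g(w+te_i)+\gamma t^2,
\]
and call a step $t\in\R$ \emph{acceptable} if $\varphi_i(t)\le\varphi_i(0)$. This is the usual sufficient decrease test $g(w+te_i)\le g(w)-\gamma t^2$. For $g=P_\tau(x,\cdot)\ge0$, acceptable steps satisfy $\gamma t^2\le g(w)$, so the maximum in Algorithm~\ref{alg3} exists.

\begin{algorithm}[h]
\caption{\texttt{DF-Search} \cite{CLPS}}\label{alg3}
\DontPrintSemicolon
\KwIn{$g:\R^N\to\R$, $y\in\R^N$, tentative stepsizes $a_1,\dots,a_N>0$}
$w\leftarrow y$\;
\For{$i=1,\dots,N$}{
\eIf{$a_i$ or $-a_i$ is acceptable}{
$\sigma=1$ if $a_i$ is acceptable, and $\sigma=-1$ otherwise\;
$a_i^+=\max\big\{s\in\{a_i,\,a_i/\theta,\,a_i/\theta^2,\dots\} : \sigma s\text{ is acceptable}\big\}$\;
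$w\leftarrow w+\sigma a_i^+e_i$\;
}{
$a_i^+=\theta a_i$\;
}
}
\Return $(w,a^+)$\;
\end{algorithm}

\subsection{Convergence analysis}\label{sec31}

We first relate the gradient at the start of a sweep to the stepsizes at its end. The symbol $\partial_i$ denotes the derivative with respect to the $i$-th of the $N$ coordinates of $y$.

\begin{proposition}\label{prop:bracket}
Let $a^+$ be the stepsizes returned by $\textup{\texttt{DF-Search}}(P_\tau(x,\cdot),y,a)$, and let $r=\|a^+\|_\infty/\theta$. For each $i=1,\dots,N$ there is a point $u$ with $\|u-y\|_\infty\le r$ and
\[
|\partial_iP_\tau(x,y)|\le|\partial_iF(u)-\partial_iF(y)|+(\tau+2\gamma)r .
\]
\end{proposition}

\begin{proof}
We claim that $\varphi_i'(t)=0$ for some $t\in[-r,r]$. Otherwise $\varphi_i$ is strictly monotone on $[-r,r]$, and the nonzero acceptable steps in this interval are exactly those of one sign $\sigma$. Since $a_i\le a_i^+/\theta\le r$, the search selects that sign, and the step $\sigma a_i^+/\theta$ is acceptable. This contradicts the maximality of $a_i^+$.

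Take $u=w+te_i$, where $w$ is the starting point of the $i$-th line search. The point $w$ differs from $y$ only in coordinates before the $i$-th, and in each by at most $\|a^+\|_\infty\le r$. Thus $\|u-y\|_\infty\le r$, and the $i$-th coordinate of $u-y$ equals $t$. The penalty term has Hessian $\tau I$ with respect to $y$, so
\[
0=\varphi_i'(t)=\partial_iP_\tau(x,u)+2\gamma t
=\partial_iP_\tau(x,y)+\partial_iF(u)-\partial_iF(y)+(\tau+2\gamma)t .
\]
The bound follows from $|t|\le r$.
\end{proof}

Next we consider the quantities that enter the stopping condition.

\begin{proposition}\label{prop:steps}
Run Algorithm~\ref{alg2} without stopping. Then the values $p_\ell=P_\tau(\bar x^\ell,\bar y^\ell)$ are nonincreasing, $a^\ell\to0$, and $R\big(\bar x^\ell,\nabla_xP_\tau(\bar x^\ell,\bar y^\ell)\big)=0$ for all $\ell\ge1$.
\end{proposition}

\begin{proof}
Each line search either stays put and sets $a_i^{\ell+1}=\theta a_i^\ell$, or lowers $P_\tau$ by at least $\gamma(a_i^{\ell+1})^2$. The update of $x$ does not raise $P_\tau$. Hence $p_{\ell+1}\le p_\ell$ and
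\[
\|a^{\ell+1}\|^2\le\theta^2\|a^\ell\|^2+(p_\ell-p_{\ell+1})/\gamma .
\]
Summing over $\ell=0,\dots,T-1$ and using $p_T\ge0$, we get
\[
(1-\theta^2)\sum_{\ell=1}^{T}\|a^\ell\|^2\le\theta^2\|a^0\|^2+p_0/\gamma
\qquad\text{for every }T,
\]
so $a^\ell\to0$. The last assertion holds because, for $\ell\ge1$, the point $\bar x^\ell$ minimizes $P_\tau(\cdot,\bar y^\ell)$ over $X$.
\end{proof}

\subsection{Inner stopping condition}\label{sec32}

The complete method of \cite{CLPS} starts from $x^0\in X$ and $y^0=(x^0,\dots,x^0)$, so that $P_\tau(x^0,y^0)=f(x^0)$ for every $\tau$. For $k\ge1$, the iterate $(x^k,y^k)$ is the output of Algorithm~\ref{alg2} with $\tau=\tau_k$. That run starts from $(x^{k-1},y^{k-1})$ if $P_{\tau_k}(x^{k-1},y^{k-1})\le f(x^0)$, and from $(x^0,y^0)$ otherwise. Its stopping condition is
\begin{equation}\label{stop}
\|a^{\ell+1}\|_\infty\le\frac{\xi_k}{\max\{\tau_k,1\}}
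\qquad\text{and}\qquad
R\big(\bar x^\ell,\nabla_xP_{\tau_k}(\bar x^\ell,\bar y^\ell)\big)\le\xi_k .
\end{equation}

\begin{theorem}\label{thm:full}
Let $0<\tau_k\to\infty$ and $0<\xi_k\to0$. In the complete method, every run of Algorithm~\ref{alg2} stops after finitely many iterations, and all the conclusions of Theorem~\ref{thm:outer} hold for $\{(x^k,y^k)\}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:steps}, condition \eqref{stop} is eventually met, and $P_{\tau_k}(x^k,y^k)\le f(x^0)$. This gives the first and third conditions in \eqref{hyp}. It also gives $f_j(y_j^k)\le f(x^0)$, so $\{y^k\}$ is bounded.

Fix $i$ and apply Proposition~\ref{prop:bracket} to the last sweep of the $k$-th run, which starts at $(x^k,y^k)$. By \eqref{stop}, both $r$ and $\tau_kr$ are at most $\xi_k/\theta$. We obtain a point $u^k$ with
\begin{equation}\label{final}
\|u^k-y^k\|_\infty\le\frac{\xi_k}{\theta},\qquad
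|\partial_iP_{\tau_k}(x^k,y^k)|\le|\partial_iF(u^k)-\partial_iF(y^k)|+(1+2\gamma)\frac{\xi_k}{\theta}.
\end{equation}
Since $\partial_iF$ is uniformly continuous on bounded sets, $\partial_iP_{\tau_k}(x^k,y^k)\to0$. This is the second condition in \eqref{hyp}, and Theorem~\ref{thm:outer} applies.
\end{proof}

\begin{remark}
Suppose, as in \cite[Sec.~3]{CLPS}, that each $\nabla f_j$ is $L$-Lipschitz. As $\partial_iF$ depends on a single block of $n$ variables, $|\partial_iF(u^k)-\partial_iF(y^k)|\le L\sqrt n\,\xi_k/\theta$. By \eqref{final}, the complete method is then an instance of Algorithm~\ref{alg1} with
\[
c_j=\sqrt n\,\big(L\sqrt n+1+2\gamma\big)/\theta .
\]
This recovers the conclusion of \cite[Sec.~3.2]{CLPS} in its quantitative form.
\end{remark}

\begin{remark}
The maximality of $a_i^+$ was used only to know that $\sigma a_i^+/\theta$ is not acceptable. The proofs therefore also cover an extrapolation that ends at the first rejected step.
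\end{remark}

\section{The partially separable case}\label{sec4}

Let now $f(x)=\sum_{j}f_j(E_jx)$, where the matrix $E_j$ extracts the coordinates in a set $S_j\subseteq\{1,\dots,n\}$. As in \cite[Sec.~4]{CLPS}, only these coordinates are copied. Thus $y_j\in\R^{|S_j|}$, $N=\sum_j|S_j|$, the complete method starts from $y_j^0=E_jx^0$, and
\[
P_\tau(x,y)=\sum_{j=1}^m f_j(y_j)+\frac{\tau}{2}\sum_{j=1}^m\|E_jx-y_j\|^2 .
\]
A term that ignores a variable is not coercive on $\R^n$, so Assumption~\ref{ass} has to be restated.

\begin{corollary}
Suppose that each $f_j$ is continuously differentiable and coercive on $\R^{|S_j|}$, and that the sets $S_j$ cover $\{1,\dots,n\}$. Then Theorems~\ref{thm:outer} and~\ref{thm:full} hold with $y_j^*=E_jx^*$ in place of $y_j^*=x^*$.
\end{corollary}

\begin{proof}
As in \eqref{terms}, each $\{y_j^k\}$ is bounded and $E_jx^k-y_j^k\to0$. Every coordinate belongs to some $S_j$, so $\{x^k\}$ is bounded. Translating $x$ by $h$ and each $y_j$ by $E_jh$ turns \eqref{identity} into
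\[
\nabla_xP_\tau(x,y)+\sum_{j=1}^mE_j^T\nabla_{y_j}P_\tau(x,y)=\sum_{j=1}^mE_j^T\nabla f_j(y_j).
\]
The right-hand side equals $\nabla f(x^*)$ at a limit point, and Theorem~\ref{thm:outer} follows as before. The update of $x$ in Algorithm~\ref{alg2} is well defined because $\sum_jE_j^TE_j$ is positive definite. The penalty term still has Hessian $\tau I$ with respect to $y$, so the proofs of Section~\ref{sec3} apply unchanged.
\end{proof}

\section{Conclusions}\label{sec5}

The convergence of the method of \cite{CLPS} follows from the identity \eqref{identity}, a zero of $\varphi_i'$ for each line search, and a telescoping sum. The algorithm and its stopping condition need no modification. The terms of the objective only have to be continuously differentiable and coercive, and in the partially separable case coercivity is needed only in the variables on which each term depends.

\end{document}
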